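# Two Arms Suffice: Optimal Regret in Stochastic Bandits with Multiple Plays by Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic multi-armed bandit problem in which each round selects a basis of a matroid, such as any $L$ of $K$ arms. Its optimal regret constant has been attained for a few reward families, each by a dedicated analysis. We prove that the problem reduces to the case of two arms. Any two-armed algorithm that is asymptotically optimal on a class of reward distributions can be converted, as a black box, into an asymptotically optimal algorithm for every matroid. No assumption on the class is needed. For bounded rewards, the reduction can also preserve minimax optimality up to a logarithmic factor. We further prove that Thompson sampling needs no conversion: under mild regularity conditions, a posterior sampler is optimal on every matroid if and only if it is optimal with two arms.

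## 1 Introduction

In the multi-armed bandit (MAB) problem, a forecaster repeatedly draws arms with unknown reward distributions and tries to keep its regret small. Lai and Robbins (1985) and Burnetas and Katehakis (1996) gave lower bounds on the coefficient of $\log T$ in the regret. An algorithm that attains this coefficient is called asymptotically optimal.

With one draw per round, such algorithms are known for many reward models. These include bounded rewards (Honda and Takemura, 2010), Gaussian rewards with unknown variances (Honda and Takemura, 2014) and heavy-tailed rewards (Agrawal et al., 2021). Versions of Thompson sampling (TS) are optimal in several parametric and nonparametric models (Agrawal and Goyal, 2013; Korda et al., 2013; Riou and Honda, 2020).

### 1.1 Multiple plays and matroids

Many applications select several arms at once.

- **Example 1 (advertisements):** a page displays $L$ of $K$ advertisements. This is the multiple-play problem of Anantharam et al. (1987).
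- **Example 2 (networks):** an operator activates a spanning tree of links of unknown quality. The feasible sets are the bases of a matroid (Kveton et al., 2014).

The theory here is much narrower. Komiyama, Honda and Nakagawa (2015) proved that multiple-play TS (MP-TS) is optimal for Bernoulli rewards. Luedtke et al. (2019) allowed tied means and budgets, and proved the optimality of KL-UCB for one-parameter exponential families and for bounded, finitely supported rewards. For general matroids, the optimal constant was attained for Bernoulli rewards by Talebi and Proutière (2016) and, with ties, by Nguyen and Dam (2026). Wang and Chen (2018) obtained the optimal order for TS.

Komiyama et al. identified why single-play results do not carry over directly. Drawing each suboptimal arm the right number of times is not enough, because two such arms drawn together displace a more valuable arm. They expected other optimal single-play algorithms to have optimal extensions too, and they left general reward distributions open. We show that every optimal single-play algorithm has an optimal extension, in every reward model.

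**Contribution:**

- **A reduction to two arms that preserves the constant.** Optimal algorithms exist for all matroids whenever one exists for two arms (Theorem 1). For all distributions on $[0,1]$, we obtain one algorithm with both the optimal constant and near-minimax regret (Theorem 2). The reduction only observes which arms the two-armed algorithm asks for. Among families of $L$-sets, matroids are the only ones for which this is possible (Proposition 5).
- **A transfer theorem for TS.** Two-armed optimality of a regular sampler implies optimality of MP-TS on every matroid. It also implies optimality of the mostly greedy variant IMP-TS, which Komiyama et al. conjectured (Theorem 3).
- **Random action sets.** The reduction stays optimal when the matroid is drawn afresh in each round. This covers sleeping arms and the cascade model with observed depth (Theorem 4).

**Related techniques:** Radlinski et al. (2008) run one black-box learner per slot, which repeats the exploration in every slot. Joulani et al. (2013) feed stored rewards to a black box to handle delays. Comparisons between a leader and its challengers go back to Lai and Robbins, and are central in Chan (2020) and Baudry et al. (2020), who analyze particular comparison rules. Ajtai et al. (2009) use tournament winners under imprecise comparisons. Baudry et al. (2023) give sufficient conditions for the optimality of randomized single-play algorithms. We take the use of independent randomization against simultaneous draws from Komiyama et al., and the use of the lower bound inside an upper-bound proof from Luedtke et al.

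## 2 Problem Setup

A *model* $\mathcal D$ is any set of distributions on $\mathbb R$ with finite means. We write $\mu(\nu)$ for the mean of $\nu$. Arm $i\in[K]$ has distribution $\nu_i\in\mathcal D$ and mean $\mu_i$, and ties are allowed. The $n$-th draw of arm $i$ yields $X_{i,n}\sim\nu_i$. All these rewards are independent.

A loopless matroid of rank $L$ on $[K]$ is given. In round $t$, the forecaster selects a basis $I(t)$ and observes the reward of each of its arms. Let $N_i(t)$ be the number of draws of arm $i$ in the first $t$ rounds. With $\mu(B)=\sum_{i\in B}\mu_i$ and $\mu^*=\max_B\mu(B)$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu^*-\mu(I(t))\big).$$
Taking maxima over bases, define
$$\Delta_i=\mu^*-\max_{B\ni i}\mu(B),\qquad \mu_i^+=\mu_i+\Delta_i,\qquad \Delta_{\max}=\max_B\,(\mu^*-\mu(B)).$$
When all $L$-sets are bases, $\mu_i^+=\max(\mu_i,\mu_{(L)})$, where $\mu_{(L)}$ is the $L$-th largest mean. We write "w.h.p." for "with probability tending to one".

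## 3 Regret Bounds

This section recalls the lower bounds and explains what a reduction has to achieve. The standard facts that we use are collected in Appendix A.1.

### 3.1 Regret bound for two arms

Let
$$\mathcal K(\nu,x)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal D,\ \mu(\nu')>x\},$$
with $\inf\emptyset=\infty$. An algorithm is *strongly consistent* if its expected regret is $o(T^a)$ for every instance and every $a>0$.

Consider two arms $\nu,\nu'$ with $\mu(\nu)\le\mu(\nu')$, presented in either order, and let $N(T)$ count the draws of $\nu$. By Fact 14, every strongly consistent algorithm satisfies
$$N(T)\ge c\log T\quad\text{w.h.p., for each } c<1/\mathcal K(\nu,\mu(\nu')).\tag{1}$$
A two-armed algorithm is *asymptotically optimal on $\mathcal D$* if, whenever $\mu(\nu)<\mu(\nu')$,
$$\limsup_{T\to\infty}\frac{\mathbb E[N(T)]}{\log T}\le\frac1{\mathcal K(\nu,\mu(\nu'))}<\infty .$$
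Since $\mathbb E|Y-c|=\mathbb E[Y-c]+2\mathbb E(c-Y)_+$, this condition and (1) give
$$\frac{N(T)}{\log T}\longrightarrow\frac1{\mathcal K(\nu,\mu(\nu'))}\quad\text{in }L^1.\tag{2}$$
In particular, $N(T)/\log T$ is uniformly integrable. This property will replace the concentration inequalities of a model-specific analysis.

### 3.2 Extension to matroids

If the mean of arm $i$ is raised above $\mu_i^+$, then $i$ belongs to every optimal basis. Facts 14 and 15(b) therefore show that every strongly consistent algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge C^*:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K(\nu_i,\mu_i^+)}.\tag{3}$$
An algorithm is *asymptotically optimal* if, on every instance, the corresponding limit superior is at most $C^*<\infty$.

### 3.3 Requirements for an optimal reduction

Suppose that we run a two-armed algorithm on each pair of arms. There are three obstacles to attaining (3). The pairs must share their samples, or the exploration is paid for many times. Their requests can form cycles, so there may be no arm on which they agree. Finally, they may all explore at the same moments, which causes the extra loss described by Komiyama et al. We address these by replaying stored rewards, by choosing leaders through tournaments, and by granting requests at random.

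## 4 Algorithms

### 4.1 Replayed duels

Let $\mathcal A$ be a two-armed algorithm that does not need the horizon. For each unordered pair $\{i,j\}$, the *duel* is a copy of $\mathcal A$ with its own random seed, whose $n$-th request for arm $k\in\{i,j\}$ is answered with $X_{k,n}$. We regard it as an infinite process. The forecaster can replay it up to and including its first request for a reward that has not been collected.

For $m\ge0$, stop the duel at the first request for an $(m+1)$-th reward of either arm. The requested arm *wins at level $m$*. Let $M_{ij}(m)$ be the number of requests for $i$ up to and including this moment. Then $M_{ij}$ is nondecreasing, and $i$ wins exactly when $M_{ij}(m)=m+1$. If $N_{ij}(t)$ counts the requests for $i$ in the first $t$ steps of the duel, then
$$N_{ij}(m+1)\le M_{ij}(m)\le N_{ij}(2m+1).\tag{4}$$

Fix a round $t$ and a nonempty set $F$ of arms, and put $n_i=N_i(t-1)$.

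- Let $U_m=\{i\in F:n_i\ge m\}$. If $U_m\neq\emptyset$, let $\ell_m$ be its member with the most wins at level $m$ within $U_m$, with ties broken by label.
- An arm $j\in F\setminus U_m$ is a *challenger at level $m$* if $M_{j\ell_m}(m)>n_j$.
- Level $m$ is *settled* if $U_m\neq\emptyset$ and there is no challenger.

All of these can be computed from the collected rewards. Level $0$ is settled and level $t$ is not. Bisection therefore finds a settled level followed by an unsettled one, even though being settled need not be monotone.

**Algorithm 1: Replayed duels, $\mathrm{RD}(\mathcal A)$.** In round $t$, start with $I=\emptyset$. Repeat the following *call* until $I$ is a basis, and then draw the arms of $I$.

1. Let $F=\{i\notin I: I+i\text{ is independent}\}$.
2. Find $m\in[t]$ such that level $m-1$ is settled and level $m$ is not. The *leader* is $\ell=\ell_{m-1}$.
3. If $n_\ell=m-1$, the *candidate* is $j=\ell$. Otherwise $U_m\neq\emptyset$, and the candidate $j$ is any challenger at level $m$.
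4. With probability $\sqrt{(n_j+1)/m}$, *accept* the candidate and add it to $I$. Otherwise add $\ell$ to $I$.

In both cases of step 3 we have $n_j+1\le m$. Over $T$ rounds, each of the $\binom K2$ duels advances at most $2T+1$ steps. If the request times are stored, a round needs $O(LK^2\log t)$ lookups and $O(LK)$ independence tests.

### 4.2 Thompson sampling with a general sampler

A *sampler* $Q$ maps each finite sequence of rewards to a distribution on $[-\infty,\infty]$, for example the posterior distribution of the mean. Forced initial draws are encoded by the value $+\infty$. In every round, each arm independently receives a score $\theta_i$ from $Q$ applied to its own rewards.

MP-TS ranks the arms by score, breaks ties uniformly at random, and selects the greedy basis. With two arms and $L=1$, this is ordinary TS. When all $L$-sets are bases, IMP-TS selects the $L-1$ arms with the largest empirical means, together with the remaining arm that has the largest score.

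Let $\theta_{\nu,n}$ be the score after $n$ rewards from $\nu$. Let $p_{\nu,n}(x)$ be the conditional probability of $\theta_{\nu,n}>x$ given those rewards. We call $(\mathcal D,Q)$ *regular* if the means of $\mathcal D$ form an open interval $J$ and each $\nu\in\mathcal D$ satisfies the following.

- **(R1)** $\mathcal K(\nu,\cdot)$ is left-continuous on $J$.
- **(R2)** For each $\gamma>0$ there are $a,C>0$ with $\Pr(|\theta_{\nu,n}-\mu(\nu)|>\gamma)\le Ce^{-an}$ for all $n$.
- **(R3)** $p_{\nu,n}(x)>0$ almost surely, for all $n\ge0$ and $x\in J$.

Condition (R2) allows any exponential rate. Beta posteriors, Student posteriors for Gaussian rewards, and the Dirichlet sampler of Riou and Honda (2020) are regular on their usual models.

## 5 Optimal Regret Bounds

Let $\mathcal P=\{(i,j):\mu_i<\mu_j\}$. Our main result is the following.

**Theorem 1 (Two arms suffice).** *Suppose that, for every $(i,j)\in\mathcal P$, the ratio $N_{ij}(T)/\log T$ converges in $L^1$ to a constant $c_{ij}$. Then $\mathrm{RD}(\mathcal A)$ satisfies*
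$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i:\Delta_i>0}\Delta_i\max_{j:\mu_j\ge\mu_i^+}c_{ij}.$$
*In particular, for every model $\mathcal D$, if $\mathcal A$ is asymptotically optimal on $\mathcal D$ with two arms, then $\mathrm{RD}(\mathcal A)$ is asymptotically optimal on $\mathcal D$ for every matroid.*

The single-play results cited in Section 1 therefore extend to all matroids. Since the reduction does not know $\mathcal D$, an algorithm that is optimal on several models at once keeps this property.

The reduction also has a finite-horizon guarantee.

**Theorem 2 (Finite horizon).** *Let the rewards lie in $[0,1]$, and let $\rho(T)$ be the worst-case expected regret of $\mathcal A$ on $\mathcal D$. There is a two-armed algorithm $\mathcal A'$, built from $\mathcal A$ and $K$, such that for every matroid, every instance and every $T\ge2$, $\mathrm{RD}(\mathcal A')$ satisfies*
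$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(\sqrt{KLT}\,\log(KT)+\rho(2T+1)\log T\Big),$$
*where $C$ is a universal constant. If $\mathcal A$ is asymptotically optimal, so is $\mathrm{RD}(\mathcal A')$.*

For example, let $\mathcal D$ consist of all distributions on $[0,1]$ with mean in $(0,1)$. The anytime KL-UCB-switch algorithm is asymptotically optimal and has $\rho(T)=O(\sqrt T)$ (Garivier et al., 2022). We obtain the constant $C^*$ together with regret $O(\sqrt{KLT}\log(KT))$. The order $\sqrt{KLT}$ is unavoidable for some matroids: a partition matroid with equal parts consists of $L$ independent problems with $K/L$ arms each.

**Theorem 3 (Transfer for Thompson sampling).** *Let $(\mathcal D,Q)$ be regular. MP-TS is asymptotically optimal for every matroid if and only if TS is asymptotically optimal with two arms. In that case, if the rewards have finite variance, IMP-TS is also asymptotically optimal for all $L<K$.*

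Next, suppose that round $t$ uses a matroid $\mathcal M_t$ on $[K]$. The matroids are i.i.d., independent of the rewards, and revealed before each selection. Loops represent unavailable arms, and every arm is available with positive probability. Regret is measured against the best basis of $\mathcal M_t$. Let $\Delta_i^{\mathcal M}$ be the gap of $i$ in $\mathcal M$, which is infinite for a loop. Define $\mu_i^+$ and $C^*$ from $\Delta_i=\min_{\mathcal M}\Delta_i^{\mathcal M}$, where the minimum is over matroids of positive probability.

**Theorem 4 (Random matroids).** *Let $\mathcal A$ be asymptotically optimal on $\mathcal D$. Suppose that $\mathcal K(\nu,x)<\mathcal K(\nu,y)$ whenever $\mu(\nu)\le x<y$ are means of $\mathcal D$. Then (3) holds in this setting, and $\mathrm{RD}(\mathcal A)$ attains it.*

Finally, this kind of reduction cannot go beyond matroids.

**Proposition 5.** *Let $\mathcal B$ be a nonempty family of $L$-sets that is not the family of bases of a matroid. There are a model and an asymptotically optimal $\mathcal A$ for which no algorithm that accesses rewards only through the requests of duels has sublinear regret on all instances with action set $\mathcal B$.*

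## 6 Regret Analysis

We prove Theorems 1–3 here. The remaining proofs are in the Appendix.

### 6.1 Additional notation

Let $\omega$ consist of all rewards $X_{i,n}$ and all seeds of the duels. Given $\omega$, the only randomness in Algorithm 1 is the coin in step 4. The *level* of a call is the $m$ found in step 2, and its *index* is $n=n_j+1$.

**Lemma 6 (Structure of a call).** *Consider a call with level $m$, leader $\ell$, candidate $j$ and index $n$.*

1. *Every arm of $F$ is reached from $\ell$ by a chain of at most two wins at level $m-1$.*
2. *If $j\neq\ell$, then $\ell$ is reached from $\ell_m$ by a chain of at most two wins at level $m$, and $n\le M_{j\ell_m}(m)$.*

*Proof.* In a tournament, a vertex with the most wins reaches every vertex in at most two steps. Indeed, a vertex not reached would beat it and everything that it beats. This proves the first claim for the arms of $U_{m-1}$. Any other $k\in F$ is not a challenger at level $m-1$. Hence $M_{k\ell}(m-1)\le n_k<m$, and $\ell$ beats $k$. If $j\ne\ell$, then $\ell\in U_m$ and $j$ is a challenger at level $m$, which gives the second claim. ∎

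**Lemma 7 (Calls of low level).** *Let $v\ge0$ be a function of $\omega$. Given $\omega$, the expected number of calls of level at most $v$ is at most $2Kv$.*

*Proof.* Such a call has index $n\le v$ and accepts with probability at least $\sqrt{n/v}$. Each pair of a candidate and an index is accepted at most once. The expected number of these calls is thus at most $K\sum_{n\le v}\sqrt{v/n}\le2Kv$. ∎

### 6.2 Proof of Theorem 1

Put $M(m)=\max_{(i,j)\in\mathcal P}M_{ij}(m)$. For $\lambda\ge1$, let
$$V_\lambda=\max\{m+1:\ 0\le m\le T,\ \lambda M(m)\ge m+1\}.$$
Empty maxima are zero.

**Lemma 8 (Regret decomposition).** *For every $\omega$, $T$ and $\lambda\ge1$,*
$$\mathbb E[\mathrm{Reg}(T)\mid\omega]\le\underbrace{\sum_{i:\Delta_i>0}\Delta_i\max_{j:\mu_j\ge\mu_i^+}M_{ij}(T)}_{\rm(A)}+\underbrace{2K\Delta_{\max}V_\lambda}_{\rm(B)}+\underbrace{KL\Delta_{\max}\sqrt{2/\lambda}\,M(T)}_{\rm(C)}.$$

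- Term (A) accounts for rounds that explore one arm.
- Term (B) accounts for the levels at which the duels are still unreliable.
- Term (C) accounts for simultaneous exploration.

The lemma holds for arbitrary reward sequences.

*Proof.* Say that a call is *early* if its level is at most $V_\lambda$, and *late* otherwise. By Lemma 7, rounds that contain an early call contribute at most (B).

In a late call of level $m$, we have $M(m-1)<m/\lambda$ and $M(m)<(m+1)/\lambda$. No arm therefore beats a strictly better arm at level $m-1$ or $m$. By Lemma 6, $\ell$ has the largest mean in $F$, and so does $\ell_m$ when $j\ne\ell$.

An *exploration* of $j$ is a late call that accepts a candidate $j$ whose mean is not the largest in $F$. The index of such a candidate satisfies
$$n\le M_{j\ell_m}(m)<\frac{m+1}\lambda\le\frac{2m}\lambda.\tag{5}$$
Each late call is thus an exploration with conditional probability at most $\sqrt{2/\lambda}$. Explorations of one arm have distinct indices, so there are at most $KM(T)$ explorations in total. After each of them, another occurs in the same round with probability at most $L\sqrt{2/\lambda}$. Rounds with two or more explorations therefore contribute at most (C).

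In the remaining rounds, every call picks a best feasible arm, except for at most one exploration. By Fact 15(c), the loss is zero if there is no exploration, and $\Delta_i$ if arm $i$ is explored.

Suppose that $i$ is explored and $\Delta_i>0$. By Fact 15(a), $i$ is spanned by the arms of mean at least $\mu_i^+$. Since $i$ is feasible, one of those arms is feasible too, and so $\mu_{\ell_m}\ge\mu_i^+$. By the first inequality of (5), arm $i$ is explored at most $\max_{j:\mu_j\ge\mu_i^+}M_{ij}(T)$ times. This gives (A). ∎

**Lemma 9.** *Under the hypothesis of Theorem 1, $\mathbb E[V_\lambda]=o(\log T)$ for each fixed $\lambda$.*

*Proof.* By (4), $M(T)/\log T$ is uniformly integrable and $\mathbb E[M(T)]=O(\log T)$. Since $V_\lambda\le\lambda M(T)$, it suffices to show that $V_\lambda/\log T\to0$ in probability. For $0<\eta<a$,
$$\Pr(V_\lambda>\eta\log T)\le\Pr\big(\lambda M(T)>a\log T\big)+\Pr\big(\lambda M(\lceil a\log T\rceil)>\eta\log T\big).$$
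By Markov's inequality, the first term is $O(\lambda/a)$ and the second is $O(\log\log T/\log T)$. Let $T\to\infty$ and then $a\to\infty$. ∎

Now take expectations in Lemma 8 and divide by $\log T$. By (4) and $L^1$ convergence, term (A) gives the bound of the theorem. Term (B) vanishes by Lemma 9, and term (C) is $O(\lambda^{-1/2})$. Letting $\lambda\to\infty$ proves the first statement.

If $\mathcal A$ is asymptotically optimal, then (2) gives $c_{ij}=1/\mathcal K(\nu_i,\mu_j)<\infty$. The function $\mathcal K(\nu_i,\cdot)$ is nondecreasing, and $\mu_i^+$ is the mean of an arm. The bound therefore equals $C^*$. ∎

### 6.3 Proof of Theorem 2

Write $\Delta_{ij}=\mu_j-\mu_i$.

**Lemma 10.** *Suppose that $M_{ij}(T)\le\Lambda/\Delta_{ij}^2+R/\Delta_{ij}$ for all $(i,j)\in\mathcal P$, where $\Lambda,R\ge0$ may depend on $\omega$. Then*
$$\mathbb E[\mathrm{Reg}(T)\mid\omega]\le14\sqrt{\Lambda KLT}+7KR\log(eT).$$

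*Proof.* Let $g(n)=\sqrt{\Lambda/n}+R/n$. Solving a quadratic inequality shows that $M_{ij}(T)\ge n$ implies $\mu_j-\mu_i\le g(n)$.

Consider a call with level $m$, index $n$ and acceptance probability $q=\sqrt{n/m}$. By Lemma 6, the mean of the leader is within $2g(m)$ of the largest mean in $F$. The mean of the candidate is within $4g(m)+g(n)\le5g(n)$ of it. Since $g(m)\le q\,g(n)$, the expected shortfall of the call is at most $7q\,g(n)$.

By Fact 15(d), the regret is at most the sum of the shortfalls. The sum of $q\,g(n)$ over all calls has the same expectation as the sum of $g(n)$ over the accepting calls. The latter is at most
$$\sum_i\sum_{n=1}^{N_i(T)}g(n)\le2\sqrt{\Lambda KLT}+KR\log(eT),$$
because $\sum_iN_i(T)=LT$. ∎

A bound on the expected regret of $\mathcal A$ does not control the worst of $\binom K2$ duels well enough. The next lemma, proved in Appendix A.2, repairs this without changing the asymptotic constant.

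**Lemma 11 (Auditing).** *For rewards in $[0,1]$ and $\delta\in(0,1)$, there is a two-armed algorithm $\mathcal A'$ with the following property. Let the gap be $\Delta>0$, and let $N(S)$ and $N'(S)$ count the draws of the worse arm by $\mathcal A$ and $\mathcal A'$ in $S$ rounds. With $\Lambda=10\log(4S^3/\delta)\log(eS)$,*
$$\mathbb E\big(N'(S)-\Lambda/\Delta^2\big)_+\le\delta\,(2+\mathbb E[N(S)]).$$
*If $\mathcal A$ is asymptotically optimal, so is $\mathcal A'$.*

Take $\delta=K^{-3}$ and $S=2T+1$. For the duels of $\mathcal A'$, put
$$R=\sum_{(i,j)\in\mathcal P}\Delta_{ij}\big(N_{ij}(S)-\Lambda/\Delta_{ij}^2\big)_+ .$$
By (4), Lemma 10 applies. By Lemma 11, $K\,\mathbb E[R]\le1+\rho(S)/2$. This proves the finite-horizon bound, and Theorem 1 gives asymptotic optimality. ∎

### 6.4 Proof of Theorem 3

The two-armed problem is a matroid problem, so one direction is immediate. Assume that two-armed TS is asymptotically optimal.

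Analyses of TS in the style of Agrawal and Goyal (2013) rest on two estimates: an underestimated arm recovers quickly, and a poor arm eventually stops producing large scores. We show that two-armed optimality forces a form of each. Both lemmas are proved in Appendix A.3.

**Lemma 12 (Recovery).** *Let $x\in J$ with $x<\mu(\nu)$. Given the rewards from $\nu$, let $G_0,G_1,\dots$ be independent, where $G_n$ counts the failures before the first success in trials with success probability $p_{\nu,n}(x)$. Then $\sum_nG_n<\infty$ almost surely, and*
$$\mathbb E\Big[\min\Big(T,\sum_{n<T}G_n\Big)\Big]=o(\log T).$$

**Lemma 13 (Barrier).** *Let $x\in J$ with $x>\mu(\nu)$, and let $c>1/\mathcal K(\nu,x)$. There is $\eta>0$ such that, w.h.p., some $n\le c\log T$ has $p_{\nu,n}(x)\le T^{-1-\eta}$.*

Fix $\gamma>0$ such that distinct means of the instance differ by more than $3\gamma$.

**High draws.** Arm $i$ is *high* if $\theta_i>\mu_i+\gamma$. Let $Z_i$ count the rounds up to $T$ in which $i$ is high and selected. There is at most one such round for each sample count $n$, and by (R2) it occurs with probability at most $TCe^{-an}$. With $n_T=\lceil(2/a)\log T\rceil$, we obtain, under any selection rule,
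$$\mathbb E(Z_i-n_T)_+=O(1).\tag{6}$$

**Blocked arms.** Let $j$ be an arm whose mean is not the smallest. A round is an *opportunity* for $j$ if any score above $\mu_j-\gamma$ would get $j$ selected, with the other scores and the tie-breaking held fixed. Arm $j$ is *blocked* if the round is an opportunity and $\theta_j\le\mu_j-\gamma$.

Whether a round is an opportunity does not depend on the current $\theta_j$. We may therefore generate the scores of $j$ in its opportunities at sample count $n$ from a separate conditionally i.i.d. sequence. A success ends that sample count, so $j$ is blocked at most $G_n$ times at count $n$. By Lemma 12, the number $H(T)$ of rounds with a blocked arm satisfies
$$\mathbb E[H(T)]=o(\log T),\qquad H(\infty)<\infty\ \text{ almost surely}.\tag{7}$$

**Regret decomposition.** Consider a round of MP-TS with basis $I$ and no blocked arm. We claim that
$$i\in I,\quad j\notin I,\quad I-i+j\text{ a basis},\quad\mu_j>\mu_i\quad\Longrightarrow\quad\theta_i>\mu_j-\gamma.\tag{8}$$
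The arms ranked ahead of $i$ are spanned by $I-i$, which does not span $j$. So $j$ is ranked behind $i$, and it would be selected if it were ranked ahead. If $\theta_i\le\mu_j-\gamma$, then $j$ would be blocked. This proves (8).

Every improving exchange therefore removes a high arm. If no selected arm is high, $I$ is optimal. If $i$ is the only high selected arm, then $I$ is optimal among the bases containing $i$, by Fact 15(c). Writing $D$ for the number of rounds with at least two high selected arms, we get
$$\mathrm{Reg}(T)\le\sum_i\Delta_iZ_i+\Delta_{\max}\big(H(T)+D\big).\tag{9}$$

**Evaluation of $D$.** Fix $i\ne k$, and condition on all rewards and on the past. Raising $\theta_k$ can never cause $i$ to be selected. The events "$i$ is high and selected" and "$k$ is high" are thus nonpositively correlated.

Arm $k$ is selected at most $n_0$ times with a sample count below $n_0$. So the expected number of rounds in which both arms are high and selected is at most
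$$n_0+\mathbb E\Big[Z_i\sup_{n\ge n_0}p_{\nu_k,n}(\mu_k+\gamma)\Big]\le n_0+O(e^{-an_0}\log T)+O(1),$$
by (R2) and (6). Taking $n_0=\lceil a^{-1}\log\log T\rceil$ gives $\mathbb E[D]=O(\log\log T)$.

**Evaluation of $Z_i$.** Let $\Delta_i>0$, $x=\mu_i^+-\gamma$ and $c>1/\mathcal K(\nu_i,x)$. Let $\tau$ be the last round with a blocked arm, which is finite by (7). By Fact 15(a), any basis containing $i$ allows $i$ to be exchanged for an arm of mean at least $\mu_i^+$. By (8), after round $\tau$ arm $i$ is selected only if $\theta_i>x$.

Let $n^*$ be the least $n$ with $p_{\nu_i,n}(x)\le T^{-1-\eta}$. By (R3), $n^*\to\infty$ almost surely. Together with Lemma 13, this gives $\tau<n^*\le c\log T$ w.h.p. The probability that arm $i$ produces a score above $x$ at count $n^*$ within $T$ rounds is at most $T^{-\eta}$. Hence
$$N_i(T)\le c\log T\quad\text{w.h.p.}\tag{10}$$
By (6), $\mathbb E[Z_i]\le c\log T+o(\log T)$. Substitute these bounds in (9), let $c\downarrow1/\mathcal K(\nu_i,x)$, and let $\gamma\downarrow0$ using (R1). This proves that MP-TS is optimal.

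**IMP-TS.** The bounds (6) and (7) still hold. Call a round *inaccurate* if some selected arm has no samples or an empirical mean more than $\gamma$ from its true mean. For rewards of finite variance, $\sum_n\Pr(|\hat\mu_n-\mu|>\gamma)<\infty$ (Hsu and Robbins, 1947). The total number $E$ of inaccurate rounds therefore has finite expectation.

Consider an accurate round with no blocked arm, and let $i$ be the arm chosen by score. It has the smallest mean in $I$. Statement (8) holds for this $i$, because any unselected arm would be selected if it outscored $i$. So the round has positive loss only if $i$ is high, and
$$\mathrm{Reg}(T)\le\Delta_{\max}\Big(E+H(T)+\sum_iZ_i\Big).$$
Thus $\mathrm{Reg}(T)/\log T$ is uniformly integrable. In particular, almost surely some optimal set is selected infinitely often, and the empirical means of its arms converge.

It follows that, after an almost surely finite round $\tau'$, every round is accurate, has no blocked arm, and has greedy arms with the $L-1$ largest means. The loss of such a round is $\Delta_i$. Moreover, an arm with $\Delta_i>0$ is then selected only if $\theta_i>\mu_{(L)}-\gamma$. The proof of (10) applies with $\tau'$ in place of $\tau$, and
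$$\mathrm{Reg}(T)\le\Delta_{\max}\tau'+\sum_i\Delta_iN_i(T).$$
Uniform integrability turns the resulting bound in probability into a bound in expectation. Letting $\gamma\downarrow0$ completes the proof. ∎

## 7 Discussion

At the level of the optimal constant, all the statistical difficulty of a reward model is already present with two arms. Additional arms, multiple plays, ties and matroid constraints are handled by one argument that does not depend on the model. Our results are theoretical, and we have not tested the practical performance of Algorithm 1. Two questions remain.

- **The exact minimax rate.** We do not know whether a black-box reduction can avoid the logarithmic factors in Theorem 2.
- **Hidden examination.** Theorem 4 covers the cascade model when the examined positions are observed. It does not settle the hidden case, in which a missing click is not a sample from the arm.

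## A Appendix

### A.1 Key facts

**Fact 14 (Change of measure; Lai and Robbins).** *Let $\Pr'$ refer to the instance in which $\nu_i$ is replaced by $\nu_i'$, and let $c>0$ satisfy $c\,\mathrm{KL}(\nu_i,\nu_i')<1$. If $\Pr'(N_i(T)<c\log T)\le T^{-1+o(1)}$, then $N_i(T)\ge c\log T$ w.h.p. in the original instance.*

*Proof.* By the strong law, there is $\eta>0$ such that, w.h.p., the log-likelihood ratio of the first $n$ rewards of $i$ is at most $(1-\eta)\log T$ for all $n\le c\log T$. The event that $N_i(T)<c\log T$ and the observed ratio obeys this bound has probability at most $T^{1-\eta}\,T^{-1+o(1)}\to0$. ∎

For a strongly consistent algorithm, the hypothesis follows from Markov's inequality whenever $i$ is in every optimal basis of the modified instance.

**Fact 15 (Matroids).**

- *(a) For $x\ge\mu_i$, arm $i$ is spanned by $\{j:\mu_j>x\}$ if and only if $x<\mu_i^+$. In particular, $\mu_i^+$ is the mean of an arm.*
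- *(b) Every basis $B$ satisfies $\mu^*-\mu(B)\ge\sum_{i\in B}\Delta_i$.*
- *(c) Let $i\in B$. Then $\mu^*-\mu(B)=\Delta_i$ if $B$ is built by adding a best feasible arm at every step except the one that adds $i$. The same holds if no single exchange that keeps $i$ improves $B$. Without the exception for $i$, either condition implies that $B$ is optimal.*
- *(d) If a basis is built one arm at a time, with feasible sets $F_1,\dots,F_L$, then $\mu^*\le\sum_s\max_{k\in F_s}\mu_k$.*

*Proof.* For (a), raise the mean of $i$ to a value $x$ different from all the means. Then $i$ is in every optimal basis if $x>\mu_i^+$, and in none if $x<\mu_i^+$. The greedy algorithm takes $i$ exactly when $\{j:\mu_j>x\}$ does not span it. The other values of $x$ follow by taking limits from the right.

For (b), let $B^*$ be optimal. There is a bijection $\sigma:B\setminus B^*\to B^*\setminus B$ such that each $B^*-\sigma(i)+i$ is a basis (Brualdi, 1969). Sum the inequalities $\mu_{\sigma(i)}-\mu_i\ge\Delta_i$.

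Greedy bases and locally optimal bases of a matroid are optimal. Applying this to the matroid and to its contraction by $i$ gives (c).

For (d), the augmentation axiom shows that one of the $s$ best arms of $B^*$ lies in $F_s$. ∎

### A.2 Proof of Lemma 11

An *audit* draws each arm once and hides both rewards from $\mathcal A$. After $k$ audits, let $d_k$ be the average difference between the two rewards. The *favorite* is the arm indicated by its sign. Let
$$r(k,s)=\sqrt{2\log(4s^3/\delta)/k},$$
with $d_0=0$ and $r(0,\cdot)=\infty$. When it must decide in round $t$, algorithm $\mathcal A'$ uses the first applicable rule.

1. If $|d_k|>r(k,t)$, draw the favorite and discard the reward.
2. If $|d_k|\le r(k,k)$, or if $\mathcal A$ has drawn the non-favorite more than $k\log k$ times, perform an audit.
3. Let $\mathcal A$ make one draw and give it the reward.

We may regard the three rules as using independent reward sequences. Orient the differences so that $\mathbb E[d_k]=\Delta$. Hoeffding's inequality gives
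$$\Pr\big(|d_k-\Delta|\ge r(k,s)\big)\le\delta/(2s^3).$$
In expectation, rule 1 therefore draws the worse arm at most $\sum_t t\cdot\delta/(2t^3)\le\delta$ times. Rule 3 draws it at most $N(S)$ times.

**Finite horizon.** Let $\Gamma_1$ be the event that $|d_k-\Delta|<r(k,S)$ for all $1\le k\le S$. Let $\Gamma_2$ be the event that $|d_k-\Delta|<r(k,k)$ for all $k\ge1$. Then $\Pr(\Gamma_1^c)\le\delta/S$ and $\Pr(\Gamma_2^c)\le\delta$.

Put $k^*=8\log(4S^3/\delta)/\Delta^2$. On $\Gamma_1$, rule 1 applies whenever $k\ge k^*$, so there are at most $k^*+1$ audits. On $\Gamma_2$, the favorite is the better arm whenever rule 3 applies. On both events, rule 3 thus draws the worse arm at most $k^*\log S+1$ times.

Since $k^*\log(eS)+2\le\Lambda/\Delta^2$, and $\Gamma_2$ is independent of $N(S)$,
$$\mathbb E\big(N'(S)-\Lambda/\Delta^2\big)_+\le\delta+S\Pr(\Gamma_1^c)+\Pr(\Gamma_2^c)\,\mathbb E[N(S)]\le\delta\,(2+\mathbb E[N(S)]).$$

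**Asymptotics.** Let $\kappa$ be the last $k$ with $d_k\le r(k,k)$. By Hoeffding's inequality, $\mathbb E[\kappa]<\infty$. Fix $k_0\ge2$. An audit starts at $k>\max(\kappa,k_0)$ only if $k\log k_0<N(S)$. Hence
$$\mathbb E[N'(S)]\le\big(1+1/\log k_0\big)\,\mathbb E[N(S)]+\mathbb E[\kappa]+k_0+2.$$
Divide by $\log S$, let $S\to\infty$, and then let $k_0\to\infty$. ∎

### A.3 Proofs of Lemmas 12 and 13

**Proof of Lemma 12.** Each $G_n$ is finite by (R3), and $\sum_n\Pr(G_n>0)<\infty$ by (R2). Thus $\sum_nG_n<\infty$ almost surely. Let $Y=\min(T,\sum_{n<T}G_n)$. It remains to show that $Y/\log T$ is uniformly integrable.

Choose $\nu'\in\mathcal D$ with mean in $(x,\mu(\nu))$, and run two-armed TS on $\nu$ and $\nu'$. Let $N'(t)$ count the draws of $\nu'$. Realize $G_n$ as the number of initial terms at most $x$ in the sequence of scores that $\nu$ uses at sample count $n$.

When the two sample counts are $(n,m)$, let $\nu'$ use a score $\theta'_{n,m}$. We may draw these in advance, independently given the rewards, because each pair of counts is visited at most once. Define
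$$\xi_n=\mathbf 1\{\theta'_{n,m}>x\text{ for all }m\ge0\},\qquad\pi=\prod_{m\ge0}p_{\nu',m}(x).$$
By (R2) and (R3), $\pi>0$ almost surely. We have $\mathbb E[\xi_n\mid\pi]=\pi$, and $(\pi,(\xi_n))$ is independent of $(G_n)$.

If $\xi_n=1$, the first $G_n$ rounds in which $\nu$ has count $n$ all draw $\nu'$. Within $2T$ rounds, one of the arms is drawn $T$ times. Hence
$$N'(2T)\ge\min\Big(T,\sum_{n<T}\xi_nG_n\Big).$$
Given $\pi$ and $(G_n)$, the inner sum lies in $[0,\sum_{n<T}G_n]$ and has mean $\pi\sum_{n<T}G_n$. It is therefore at least $(\pi/2)\sum_{n<T}G_n$ with probability at least $\pi/2$.

Choose $b>0$ with $\Pr(\pi\ge4b)\ge1/2$. Then $\Pr(N'(2T)\ge bY\mid Y)\ge b$. For every $u>0$, it follows that
$$\mathbb E[Y\mathbf 1\{Y>u\}]\le b^{-2}\,\mathbb E\big[N'(2T)\mathbf 1\{N'(2T)>bu\}\big].$$
Uniform integrability now follows from (2). ∎

**Proof of Lemma 13.** By (R1), we can choose $y\in(\mu(\nu),x)$ and $\eta>0$ with $c>(1+2\eta)/\mathcal K(\nu,y)$. Run two-armed TS on $\nu$ and an arm $\nu'$ of mean $y$ for $S=\lceil T^{1+2\eta}\rceil$ rounds. By (2), the number $N(S)$ of draws of $\nu$ is at most $c\log T$ w.h.p.

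A round in which the score of $\nu$ exceeds $x$ either draws $\nu$, or draws $\nu'$ with a score above $x$. By (2), and by (6) with $\gamma=x-y$,
$$\mathbb E\Big[\sum_{t=1}^Sp_{\nu,N(t-1)}(x)\Big]=O(\log T).$$
If $N(S)\le c\log T$ and the conclusion of the lemma fails, this sum exceeds $T^\eta$. By Markov's inequality, the probability of that event tends to zero. ∎

### A.4 Random matroids and the cascade model

**Proof of Theorem 4.** Let $\mathcal M^i$ attain the minimum that defines $\Delta_i$. Outside an event of exponentially small probability, it occurs in a positive fraction of the rounds. Raising the mean of $i$ above $\mu_i^+$ puts $i$ in every optimal basis of $\mathcal M^i$. Facts 14 and 15(b) therefore give (3).

For the upper bound, include the matroids in $\omega$ and let $L$ be the largest rank. The proof of Lemma 8 applies, except that a lone exploration of $i$ in round $t$ now costs $\Delta_i^{\mathcal M_t}$. Call an exploration *expensive* if this exceeds $\Delta_i$. An expensive exploration requires
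$$N_i(t-1)<M_{ik}(t)\quad\text{for some }k\text{ with }\mu_k>\mu_i^+.\tag{11}$$
Arm $i$ has at most $M(T)$ explorations. By uniform integrability, it suffices to show that the number of expensive ones is $o(\log T)$ in probability.

We first prove that
$$N_i(t)\ge c\log t\quad\text{w.h.p., for each }c<1/\mathcal K(\nu_i,\mu_i^+).\tag{12}$$
Use horizon $t$ and $\lambda=1$. By Lemma 7, the expected number of calls of level at most $t/\log t$ is $o(t)$. Both $V_1$ and the number of explorations have expectation $O(\log t)$. So, w.h.p., some round uses $\mathcal M^i$, has only late calls of level above $t/\log t$, and has no exploration.

Consider the last call of this round in which $i$ is feasible. Its leader $\ell$ and the arm that it picks are both best in $F$. After this call, $i$ has been picked or is spanned by picked arms of mean at least $\mu_\ell$. Fact 15(a) gives $\mu_\ell\le\mu_i^+$. Since $i$ was feasible, it also gives $\mu_\ell\ge\mu_i^+$.

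Level $m-1$ is settled, so either $n_i\ge m-1$ or
$$n_i\ge M_{i\ell}(m-1)\ge N_{i\ell}(m).$$
As $m>t/\log t$, applying (1) to the finitely many possible duels proves (12).

By strict monotonicity, we can choose $0<c'<c<1/\mathcal K(\nu_i,\mu_i^+)$ such that $c'>1/\mathcal K(\nu_i,\mu_k)$ whenever $\mu_k>\mu_i^+$. Fix $\eta\in(0,1)$ and a grid $\eta=a_0<\dots<a_r=1$ with $c'a_{s+1}<c\,a_s$. By (2), (4) and (12), w.h.p.
$$N_i(\lfloor T^{a_s}\rfloor)\ge M_{ik}(\lceil T^{a_{s+1}}\rceil)$$
for all $s<r$ and all such $k$. This rules out (11) for $T^\eta<t\le T$. The expected number of earlier explorations of $i$ is at most $\mathbb E[M(\lceil T^\eta\rceil)]=O(\eta\log T)$. Letting $\eta\downarrow0$ finishes the proof. ∎

**Cascade model.** Suppose that the forecaster ranks $L$ arms and that the user examines the first $D_t$ of them. The depths $D_t$ are i.i.d., independent of the ranking and the rewards, and satisfy $\Pr(D_t=L)>0$. The forecaster observes $D_t$ and the examined rewards after the round.

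Display the arms in the order in which Algorithm 1 picks them. Its first $D_t$ picks are exactly those that it would make for the uniform matroid of rank $D_t$, so it does not need the depth in advance. Under the hypotheses of Theorem 4, the optimal constant is therefore
$$\sum_{i:\mu_i<\mu_{(L)}}\frac{\mu_{(L)}-\mu_i}{\mathcal K(\nu_i,\mu_{(L)})},$$
whatever the discount factors, and Algorithm 1 attains it. For Bernoulli rewards, this is the constant that Komiyama et al. conjectured for the cascade model. Their conjecture does not assume that the depth is observed. For hidden examination in the related position-based model, Lagrée et al. (2016) obtained a different constant.

### A.5 Proof of Proposition 5

Let $\mathcal D$ consist of the point masses in $[0,1]$. Let $\mathcal A$ draw each arm once and then keep the better one. Its regret is bounded, so it is asymptotically optimal. Its requests depend only on the order of the means.

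We use the characterization of Gale (1968). A nonempty family of $L$-sets is the family of bases of a matroid if and only if, for every linear order, some member contains at least as many elements of each initial segment as every other member.

Fix an order for which this fails. For each $B\in\mathcal B$, some member of $\mathcal B$ has more elements than $B$ in some initial segment. Choose means that decrease strictly along the order and are close to the indicator of that segment. This gives an instance in which $B$ is suboptimal.

The duels behave identically on these $|\mathcal B|$ instances, so the algorithm's selections have the same distribution on all of them. Each selection is suboptimal in at least one instance. The expected regrets therefore sum to $\Omega(T)$, and one of them is not $o(T)$. ∎
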